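# Nearest-Point Canonicalization: A Short Proof of the Closure Theorem under Arbitrary Group Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonicalization makes a model invariant by evaluating it on distinguished points of each group orbit. For non-compact groups, the preferred points may lie only in the closure of the orbit. Shumaylov et al. (2025) justify admitting such points through their closure theorem: weighted closed canonicalizations are exactly the sequential limits of weighted orbit canonicalizations. Their argument uses Haar measure, a three-part Lebesgue decomposition and two rounds of approximation. In this work we prove the theorem in a few lines, using the classical nearest-point map and dominated convergence. The proof applies to any action of any group on a separable metric space, and the $n$-th approximant has at most $n$ atoms per input.

## 1 Introduction

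Many learning problems have symmetries that the available pre-trained models do not respect. An inexpensive remedy is to leave the model unchanged and standardize its input. For compact groups, one can do this by minimizing a continuous energy over the orbit of the input. For scalings and other non-compact groups, an orbit need not be closed, and a minimizing sequence may converge to a point outside it. One therefore needs to know which canonicalizations arise as limits.

### 1.1 Frames and Canonicalization

Frame averaging (Puny et al., 2022) averages a model over an input-dependent subset of the group, while canonicalization (Kaba et al., 2023) selects representatives of the orbit. Ma et al. (2024) relate the two constructions, and Dym et al. (2024) replace subsets of the group by probability measures.

Shumaylov et al. (2025) place the probability measures on the input space. They distinguish measures supported in the orbit from measures supported in its closure, and their Theorem G.4 identifies the second class as the sequential closure of the first. We call this the *closure theorem*. It is the result on which their passage to non-compact groups rests.

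Theirs is the only proof of which we are aware. It pushes Haar measure onto an orbit and splits the target measure into absolutely continuous, singular continuous and discrete parts. A first approximation discretizes the singular continuous part. A second moves the atoms into the orbit and cuts off the absolutely continuous part near $\overline{Gx}\setminus Gx$.

### 1.2 Discrete Approximation of Measures

Approximation by finitely supported measures is classical. On a separable metric space, the probability measures supported on finite subsets of a given dense set are weakly dense, and the weak topology is metrizable (Parthasarathy, 1967, Section II.6). Together with the portmanteau theorem, these results give another route to the closure theorem, but they contain all of its difficulty. We use none of them.

Our tool is the map sending a point to the nearest of the first $n$ terms of a dense sequence. This is the standard way to approximate measurable maps by simple ones (Da Prato and Zabczyk, 1992, Section 1.1), and it appears in Mathlib as `nearestPt`. It also underlies the convergence of quantization errors to zero (Graf and Luschgy, 2000, Lemma 6.1; see Aydin, 2025, for metric spaces). Neither this map nor its convergence is new.

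### 1.3 Overview of Contributions

Our contribution is the observation that both halves of the closure theorem follow directly from the function $z\mapsto d(z,Gx)$. Using it as a test function shows that limits stay in the orbit closure. Writing it as a limit of distances to finite sets produces the approximating sequence.

The resulting proof (Theorem 3.1 and Appendix A.1) has no reference measure, decomposition, truncation or $\varepsilon$-estimate, and it needs no metric on the space of measures. It also avoids two problems in the original argument. The pushforward of Haar measure is not $\sigma$-finite at a fixed point of a non-compact group, and for an irrational rotation the region that is cut off is the whole circle.

Independently of this proof, we give a short account of the correspondence with weighted frames (Proposition 3.2). Section 4 shows that two natural strengthenings of the closure theorem are false.

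## 2 Preliminaries

**Group actions.** Throughout, a group $G$ acts on a separable metrizable space $X$. We assume no topology on $G$ and no regularity of the action. This includes smooth actions of Lie groups on manifolds, the setting of Shumaylov et al. (2025). Fix a compatible metric $d$ on $X$. Replacing it by $\min(d,1)$, we take it to be bounded. For non-empty $A\subseteq X$, the function $d(\cdot,A)=\inf_{a\in A}d(\cdot,a)$ is bounded and $1$-Lipschitz, and its zero set is $\overline A$.

**Measures.** We write $C_b^0(X)$ for the bounded continuous real functions and $\operatorname{PMeas}(X)$ for the Radon probability measures. The pushforward of $\nu$ by a Borel map $r$ is $r_*\nu$, so that $\int\phi\,d(r_*\nu)=\int\phi\circ r\,d\nu$. The complement of $\operatorname{supp}\nu$ is the union of all open null sets, and it is null because $X$ has a countable base. Hence, for closed $C$, we have $\operatorname{supp}\nu\subseteq C$ if and only if $\nu(C)=1$.

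## 3 General framework for canonicalizations and their limits

### 3.1 Canonicalizations

The following notions, including the topology, are those of Shumaylov et al. (2025, Appendix H.1).

**Definition 3.1.** A *weighted canonicalization* assigns to each $x\in X$ a measure $\kappa_x\in\operatorname{PMeas}(X)$, with $\kappa_{gx}=\kappa_x$ for all $g\in G$. These form the set $\operatorname{WCan}_G(X)$. We write $\kappa_O$ for the common value on an orbit $O$, and put
$$\kappa(\phi)(x)=\int_X\phi\,d\kappa_x,\qquad \phi\in C_b^0(X).$$

**Definition 3.2.** The *weighted orbit canonicalizations* and the *weighted closed canonicalizations* are, respectively,
$$
\begin{aligned}
\operatorname{WOCan}_G(X)&=\{\kappa\in\operatorname{WCan}_G(X):\operatorname{supp}\kappa_O\subseteq O\text{ for every orbit }O\},\\
\operatorname{WCCan}_G(X)&=\{\kappa\in\operatorname{WCan}_G(X):\operatorname{supp}\kappa_O\subseteq \overline O\text{ for every orbit }O\}.
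\end{aligned}
$$

**Definition 3.3.** The *weak topology* on $\operatorname{WCan}_G(X)$ is generated by the maps $\kappa\mapsto\kappa(\phi)(x)$. Thus $\kappa^n\to\kappa$ means that $\kappa^n(\phi)(x)\to\kappa(\phi)(x)$ for all $\phi\in C_b^0(X)$ and $x\in X$.

*Example* (after Shumaylov et al., 2025). Let $\mathbb R_{>0}$ act on $\mathbb R^2$ by scaling. Minimizing $|z|^2$ over orbit closures gives $\kappa_x=\delta_0$ for every $x$. This is a weighted closed canonicalization but not a weighted orbit canonicalization. It can be approximated by placing the atom at points of each ray that approach the origin.

### 3.2 Nearest-Point Canonicalization

The same idea works for an arbitrary measure if all of its points are moved at once. In each orbit $O$, choose a sequence $y_1,y_2,\ldots$ that is dense in $O$, with repetitions allowed. This is possible because subspaces of separable metric spaces are separable. For $z\in X$, let $r_n^O(z)$ be the point among $y_1,\dots,y_n$ nearest to $z$, taking the least index in case of a tie. Given a weighted canonicalization $\kappa$, define
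$$
\kappa^n_x=(r_n^O)_*\kappa_O\qquad\text{for }x\in O. \tag{1}
$$

**Theorem 3.1** (Closure theorem; proof in Appendix A.1). *Let a group $G$ act on a separable metrizable space $X$.*

1. *The set $\operatorname{WCCan}_G(X)$ is closed in $\operatorname{WCan}_G(X)$.*
2. *For $\kappa\in\operatorname{WCCan}_G(X)$, formula (1) defines a sequence in $\operatorname{WOCan}_G(X)$ converging to $\kappa$. Each $\kappa_x^n$ is supported on at most $n$ points.*

*Consequently, $\operatorname{WCCan}_G(X)$ is both the sequential closure and the closure of $\operatorname{WOCan}_G(X)$.*

The maps $r_n^O$ do not depend on $\kappa$. The approximation is therefore affine in $\kappa$, and it sends point masses to point masses.

### 3.3 Frames

In this subsection only, $G$ is a Lie group acting smoothly on a manifold $X$, and both are second countable. Let $G_x$ be the stabilizer of $x$, and let $j_x(h)=h^{-1}x$. The fibres of $j_x$ are the cosets $G_xh$, and we write $\pi_x:G\to G_x\backslash G$ for the quotient map.

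**Definition 3.4** (Dym et al., 2024; Shumaylov et al., 2025). A *weakly equivariant weighted frame* is a map $\mu:X\to\operatorname{PMeas}(G)$ satisfying $(\pi_{gx})_*\mu_{gx}=(\pi_{gx})_*g_*\mu_x$ for all $g$ and $x$, where $g$ acts on $G$ by left multiplication. These form the set $\operatorname{WFra}_G(X)$. Put $\alpha(\mu)_x=(j_x)_*\mu_x$.

**Proposition 3.2** (Proof in Appendix A.2).

1. *We have $\alpha(\mu)=\alpha(\mu')$ if and only if $(\pi_x)_*\mu_x=(\pi_x)_*\mu'_x$ for all $x$.*
2. *The image $\alpha(\operatorname{WFra}_G(X))$ consists of the weighted canonicalizations with $\kappa_x(Gx)=1$ for all $x$. Those with finite supports come from frames with finite supports.*
3. *The map $\alpha$ sends compactly supported frames to compactly supported weighted orbit canonicalizations. If all orbits are embedded, every such canonicalization arises in this way.*

This is a version of Theorem G.3 of Shumaylov et al. (2025), with a necessary correction to the description of the image (see Section 4.3). Combined with Theorem 3.1, it shows that weighted closed canonicalizations are exactly the limits of finite weighted frame averages.

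## 4 Examples

### 4.1 Uniform Convergence

The pointwise convergence in Definition 3.3 cannot be replaced by convergence uniform in $x$. Let $t\in\mathbb R_{>0}$ act on $\mathbb R^2$ by $t\cdot(a,b)=(ta,b)$, and take the weighted closed canonicalization $\kappa_{(a,b)}=\delta_{(0,b)}$.

Let $(\kappa^n)$ be any sequence of weighted orbit canonicalizations. The closed sets $\operatorname{supp}\kappa^n_{(1,n)}\subseteq(0,\infty)\times\{n\}$ form a locally finite family. Their union $S$ is therefore closed, and it is disjoint from $L=\{0\}\times\mathbb R$. The function
$$\phi=\frac{d(\cdot,L)}{d(\cdot,L)+d(\cdot,S)}$$
lies in $C_b^0(\mathbb R^2)$. It satisfies $\kappa(\phi)\equiv0$, whereas $\kappa^n(\phi)(1,n)=1$ for every $n$.

### 4.2 Measurable Approximants

Formula (1) makes a choice in each orbit, as does the original proof. This cannot always be done measurably. Let $\mathbb Z$ act on the circle by an irrational rotation. All orbits are dense, so every constant map $x\mapsto\nu$ is a weighted closed canonicalization.

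Suppose that some weighted orbit canonicalization $\kappa$ had $\kappa(\phi)$ Lebesgue measurable for every continuous $\phi$. The rotation is ergodic, so each invariant function $\kappa(\phi)$ would be constant almost everywhere. Using a countable uniformly dense set of functions $\phi$, we find that $\kappa_x$ equals one fixed measure for almost every $x$. Orbits are countable, so this holds on two distinct orbits. Both would contain the non-empty support of that measure, which is impossible.

### 4.3 Non-embedded Orbits

For the same rotation, choose in each orbit $O$ distinct points $z_1,z_2,\ldots$ converging to a point of $O$. Then $\kappa_O=\sum_{k\ge1}2^{-k}\delta_{z_k}$ has infinite compact support inside $O$. Compact subsets of $\mathbb Z$ are finite, so no compactly supported frame induces $\kappa$. Hence the hypothesis on orbits in Proposition 3.2(3) cannot be dropped.

## 5 Conclusion

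We have proved the closure theorem at full strength from the distance to an orbit and dominated convergence. The group enters the proof only through its partition of $X$ into orbits.

**Future work.** It would be useful to characterize the actions for which a continuous weighted closed canonicalization admits continuous approximants.

**Limitations.** The theorem gives neither uniformity nor regularity in the input $x$. Section 4 shows that both require additional hypotheses.

## Appendix A Proofs

### A.1 The Closure Theorem

*Proof of Theorem 3.1.* **Part 1.** The function $d(\cdot,O)\in C_b^0(X)$ is non-negative and vanishes exactly on $\overline O$. So a weighted canonicalization $\kappa$ lies in $\operatorname{WCCan}_G(X)$ if and only if
$$
\int_X d(z,O)\,d\kappa_O(z)=0\qquad\text{for every orbit }O.
$$
Each of these conditions is closed, by the definition of the weak topology.

**Part 2.** The map $r_n^O$ is Borel, since the index it selects is determined by finitely many inequalities between the continuous functions $d(\cdot,y_i)$. Thus (1) is a probability measure carried by the finite, hence closed, set $\{y_1,\dots,y_n\}\subseteq O$. It depends on $x$ only through $O$, so $\kappa^n\in\operatorname{WOCan}_G(X)$.

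For $z\in\overline O$, density of the sequence $(y_i)$ gives
$$
d\big(z,r_n^O(z)\big)=\min_{i\le n}d(z,y_i)\longrightarrow d(z,O)=0. \tag{2}
$$
Since $\kappa_O(\overline O)=1$, dominated convergence gives, for all $\phi\in C_b^0(X)$ and $x\in O$,
$$
\kappa^n(\phi)(x)=\int_X\phi\circ r_n^O\,d\kappa_O\longrightarrow\int_X\phi\,d\kappa_O=\kappa(\phi)(x).
$$

The final assertion follows from Parts 1 and 2, because $\operatorname{WOCan}_G(X)\subseteq\operatorname{WCCan}_G(X)$. $\square$

*Remark.* The final assertion holds for non-separable metrizable $X$ as well, so no countability convention for manifolds is needed. The support of a Radon probability measure on a metric space is separable and has full measure. One can therefore choose the $y_i\in O$, now depending on $\kappa$, so that their closure contains $\operatorname{supp}\kappa_O$. Then (2) holds $\kappa_O$-almost everywhere, which is all the proof uses.

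### A.2 The Correspondence with Frames

We use one standard fact. The coset space of a closed subgroup of a Lie group is a manifold, and the quotient map has a smooth local section near each point of that manifold (Lee, 2013, Theorems 21.17 and 4.26).

*Proof of Proposition 3.2.* **Part 1.** Write $j_x=\iota_x\circ\pi_x$, where $\iota_x:G_x\backslash G\to X$ is a continuous injection with image $Gx$. Closed subsets of $G_x\backslash G$ are $\sigma$-compact, so their images, including $Gx$, are Borel. By injectivity, the sets with Borel image form a $\sigma$-algebra. Hence $\iota_x$ is a Borel isomorphism onto $Gx$. Two measures on $G$ therefore have the same pushforward under $j_x$ if and only if they have the same pushforward under $\pi_x$.

**Part 2.** Apply this equivalence at $gx$, and note that $j_{gx}(gh)=j_x(h)$. It follows that a map $\mu:X\to\operatorname{PMeas}(G)$ is weakly equivariant if and only if $x\mapsto(j_x)_*\mu_x$ is invariant. Also $(j_x)_*\mu_x(Gx)=1$. This gives one inclusion.

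For the other, cover $G_x\backslash G$ by the interiors of compact sets $C_1,C_2,\ldots$, where each $C_i$ carries a continuous section $\sigma_i$ of $\pi_x$. Set $\sigma(q)=\sigma_i(q)$ for the least $i$ with $q\in C_i$. Then $s_x=\sigma\circ\iota_x^{-1}:Gx\to G$ is Borel and $j_x\circ s_x=\operatorname{id}$.

Given an invariant $\kappa$ with $\kappa_x(Gx)=1$, put $\mu_x=(s_x)_*\kappa_x$. Then $(j_x)_*\mu_x=\kappa_x$, so $\mu$ is weakly equivariant and $\alpha(\mu)=\kappa$. If $\kappa_x$ has finite support, so does $\mu_x$.

**Part 3.** If $\mu_x$ is supported in a compact set $K$, then $\alpha(\mu)_x$ is supported in the compact set $j_x(K)\subseteq Gx$.

Conversely, suppose that $Gx$ is embedded, so that $\iota_x$ is a homeomorphism onto it, and that $\operatorname{supp}\kappa_x\subseteq Gx$ is compact. Then $\iota_x^{-1}(\operatorname{supp}\kappa_x)$ is compact, so it lies in $C_1\cup\dots\cup C_N$ for some $N$. The measure $\mu_x$ from Part 2 is then supported in the compact set $\bigcup_{i\le N}\sigma_i(C_i)$. $\square$
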